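# THE NOISE THRESHOLD OF ITERATIVE ROW ENTROPY MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Row Entropy Minimization (REM) is a nonconvex model for separable nonnegative matrix factorization. Its published recovery guarantee concerns a global minimizer and does not depend on the number $m$ of data points. In practice, REM is solved by iterative reweighting. We determine the worst-case noise tolerance of this iteration when it starts from the convex $\ell_{1,\infty}$ solution and solves its subproblems exactly. Suppose that there are $s\ge3$ vertices, that $m=sM$, and that the mixing coefficients of the other points are bounded away from one. Let $\gamma$ be the least distance from a vertex to the hull of the other vertices. As $M\to\infty$, the threshold is $(\frac12+o(1))\,\gamma\log\log M/\log M$, uniformly in $s$. Below it, every iterate identifies the vertices. Just above it, we construct nonnegative data on which the convex start is correct, but one reweighting step ends at a fixed point where vertices and spurious columns are tied. Hence the guarantee for the model does not extend to the iteration. For the Rényi entropy of fixed order $\alpha$, in the same setting, the threshold has order $\gamma M^{\alpha-1}$ if $0<\alpha<1$ and does not decay with $M$ if $\alpha>1$.

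***Index Terms—*** separable nonnegative matrix factorization, row entropy, iterative reweighting, sharp noise threshold

## 1. INTRODUCTION

*Nonnegative Matrix Factorization* (NMF) is NP-hard in general [2]. It becomes tractable when the data is separable, that is, generated by a few of its own columns [3]. Self-dictionary methods look for these columns by writing $Y\approx YX$ with a coefficient matrix $X$ that has few nonzero rows. Tran, Chin and Tran [1] proposed to measure row sparsity by the entropy of the row norms of $X$. They called the resulting model *Row Entropy Minimization* (REM).

**Notation.** The $j$-th column of $X$ is $x_j$, and its $(i,j)$ entry is $x_{ij}$. We write $e_i$ for a standard basis vector, $\mathbf 1$ for the all-one vector, and $\mathbf 1_{\mathcal A}$ for the indicator vector of a set $\mathcal A$. An unmarked norm is Euclidean. Logarithms are natural, and $0\log0=0$.

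We work in the setting of [1].

**Assumption 1** (Noisy convex hull model)**.** *The observed matrix is $\tilde Y=Y+N\in\mathbb R^{n\times m}$, where every column of $N$ has norm at most $\epsilon$, and $\epsilon>0$. Moreover $Y=Y_{\mathcal S}Z$, where $Z\ge0$, $\mathbf 1^{\mathsf T}Z=\mathbf 1^{\mathsf T}$, and $Y_{\mathcal S}$ consists of $s$ columns of $Y$, called vertices, with $2\le s<m$. For the analysis we order the columns so that $\mathcal S=\{1,\dots,s\}$ and $Z=[I,\ Z']$.*

Theorem 3 of [1] states that a global minimizer of REM identifies $\mathcal S$ when

$$\epsilon<\frac{\rho\gamma}{8\kappa(s+1)}.\tag{1}$$

Here $\rho$ and $\gamma$ are margins and $\kappa$ bounds the data; they are defined in Section 3. The numerical method of [1], however, is a local iteration, and no recovery result is given for it. We ask how much noise this iteration tolerates.

For convex self-dictionary models, robustness has been studied in [4, 5, 6, 7, 8]. Gillis and Luce [7] obtained an exact recovery condition that depends on neither $s$ nor $m$, and they later related their model to $\ell_{1,\infty}$ minimization [9]. Less is known about iterations for scale-invariant objectives. Huang and Tran [10] prove descent for Shannon and Rényi reweighting in compressive sensing. McCarver and Qin [11] prove descent and conditional convergence results for ratio-of-norms models of separable NMF. Failure examples are known for a different method, iteratively reweighted least squares [12, 13]. We know of no earlier recovery threshold for entropy reweighting in separable NMF.

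In this paper we find that threshold, for the convex start and exactly solved subproblems. On the positive side, every iterate is correct whenever

$$\epsilon\le\min\left\{\frac{\rho\gamma}{24\kappa},\ \frac{\gamma}{12\log(em/s)}\right\}.\tag{2}$$

Thus the factor $s+1$ in (1) is not needed for the iteration. On the negative side, a dependence on $m$ is unavoidable. For $s\ge3$ and mixing coefficients bounded away from one, we determine it up to a factor $1+o(1)$ as $m/s\to\infty$ through the integers. For fixed $s$, our examples include data on which both the convex start and the global minimizer are correct, while the iteration fails.

## 2. ROW ENTROPY REWEIGHTING

Call $X\in\mathbb R^{m\times m}$ *feasible* if

$$X\ge0,\qquad \mathbf 1^{\mathsf T}X=\mathbf 1^{\mathsf T},\qquad \|\tilde y_j-\tilde Yx_j\|\le2\epsilon\quad\text{for all }j.$$

These constraints are convex and act on each column separately. The identity matrix is feasible. So is the matrix $\bar Z$ obtained by appending zero rows to $Z$.

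Let $\nu_i(X)=\max_jx_{ij}$. REM minimizes $h(\nu(X))$ over feasible $X$, where $h(v)=-\sum_ip_i\log p_i$ and $p=v/\|v\|_1$. Define the *pivot* of $v$ as the weighted geometric mean

$$G(v)=\exp\Big(\sum_ip_i\log v_i\Big).$$

Direct computation gives

$$h(v)=\log\frac{\|v\|_1}{G(v)},\qquad \frac{\partial h}{\partial v_i}=\frac1{\|v\|_1}\log\frac{G(v)}{v_i}.\tag{3}$$

The derivative is therefore positive below the pivot and negative above it, as observed in [10].

Algorithm 1 is the iteration of [1], followed by the selection rule of that paper. The starting point is left open in [1]. We use unit weights in the first solve, which is the customary choice [10, 14].

**Algorithm 1** Reweighted REM with Convex Start

**input:** $\tilde Y$, $\epsilon$, $s$.
**initialization:** a feasible $X^0$ minimizing $\sum_i\nu_i(X)$.
**for** $t=0,1,\dots$ **do**

1. Put $v^t=\nu(X^t)$. Let $w^t_i=\partial_ih(v^t)$ if $v_i^t>0$. Otherwise let $w_i^t=+\infty$, which keeps row $i$ at zero.
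2. Stop if $X^t$ minimizes $\sum_iw_i^t\nu_i(X)$ over feasible $X$. Otherwise let $X^{t+1}$ be any minimizer.

**output:** the indices of the $s$ largest entries of the last computed $v^t$.

**Definition 2.** *A vector $v$ is separating if $v_k\ge2/3$ for all $k\in\mathcal S$ and $v_j\le1/3$ for all $j\notin\mathcal S$.*

Some weight is negative unless all nonzero entries of $v^t$ are equal. The objective in Step 2 is then not a convex function of $X$. The next lemma shows that the step is nevertheless a convex problem. Its device of raising the diagonal is the one behind the equivalence of models in [9].

**Lemma 3.** *The set of vectors $\nu(X)$ with $X$ feasible equals the compact convex set*

$$\mathcal V=\{v\in[0,1]^m:\ \text{some feasible }X\text{ has }x_{ij}\le v_i\text{ for all }i,j\}.$$

*Thus Step 2 is a second-order cone program. Each of its minimizers has $v_i=1$ wherever $w_i<0$.*

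**Proof.** One inclusion is clear. For the other, let $X$ witness $v\in\mathcal V$. Replace each column $x_i$ by the point of the segment $[x_i,e_i]$ whose $i$-th entry is $v_i$. This preserves feasibility and increases no off-diagonal entry, so the new matrix has $\nu=v$. The last claim holds because raising a coordinate to one keeps a vector in $\mathcal V$. □

Since $\nu(\bar Z)=\mathbf 1_{\mathcal S}$, we have $\|v^0\|_1\le s$, and $\mathbf 1_{\mathcal A}\in\mathcal V$ for every $\mathcal A\supseteq\mathcal S$.

## 3. THEORETICAL GUARANTEES AND THEIR LIMITS

The parameters in (1) are

$$\rho=\min_{j\notin\mathcal S,\,k\in\mathcal S}\|y_j-y_k\|,\qquad \gamma=\min_{k\in\mathcal S}\operatorname{dist}\big(y_k,\operatorname{conv}Y_{\mathcal S\setminus k}\big),\qquad \kappa=\max_j\|y_j\|.$$

We assume $\rho,\gamma>0$. As in [6], we also measure the isolation of the vertices by

$$\tau=1-\max_{k\in\mathcal S,\,j\notin\mathcal S}z_{kj}.$$

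Since $\|y_j-y_k\|\le2\kappa(1-z_{kj})$, we have $\tau\ge\rho/(2\kappa)$. Finally, put

$$M=\frac ms,\qquad \eta=\frac{2\epsilon}\gamma,\qquad \delta=\frac{\eta}{\tau-\eta}.$$

Note that $\eta(1+\delta)=\tau\delta$, and that $\eta\le\tau/4$ gives $\delta\le1/3$.

Our main results are a guarantee and a matching example.

**Theorem 4.** *Under Assumption 1, suppose $\eta\le\tau/4$, and let*

$$\Lambda=\Big(1-\frac{2\eta}\tau\Big)^{-2}\eta\log\frac{e^2M}\eta.$$

*The following hold for every choice of minimizers in Algorithm 1.*

*(a) The start $v^0$ is separating.*

*(b) Every iterate has at most $se^\Lambda$ entries equal to one.*

*(c) If $\Lambda<\log(1/\delta)$, then every iterate is separating.*

*Condition (2) implies both $\eta\le\tau/4$ and $\Lambda<\log(1/\delta)$.*

Part (a) is a Euclidean counterpart of the convex guarantee in [7]. The new content is in (b) and (c).

**Theorem 5.** *Let $s\ge3$, $0<\xi\le1/4$ and $0<\eta\le1/10$. Let $M$ and $q$ be positive integers with*

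$$q<\xi\eta\,M^{(1-2\xi)\eta}.\tag{4}$$

*There is an instance of Assumption 1 with $n=m=sM$, nonnegative $Y$ and $\tilde Y$, distinct columns, and*

$$\frac{2\epsilon}\gamma=\eta,\qquad \tau\ge\frac25,\qquad \frac\gamma\kappa\ge\sqrt\xi,\qquad \frac\rho\kappa\ge\frac25\sqrt\xi,\tag{5}$$

*on which $v^0$ and $v^1$ are uniquely determined. The start $v^0$ is separating, but*

$$v^1=\mathbf 1_{\mathcal S\cup\mathcal J}$$

*for a set $\mathcal J$ of $qs$ non-vertex columns. Algorithm 1 stops at $v^1$.*

Exchanging a vertex with a column of $\mathcal J$ leaves $v^1$ unchanged. Hence no rule that sees only $v^1$ can return the vertices for both orderings of the data. If $\eta<\sqrt\xi/(10(s+1))$, the instance also satisfies (1), so its global minimizer is correct.

**Corollary 6** (Sharp threshold)**.** *Fix $0<\vartheta<1$ and $0<\tau_0\le2/5$. For all integers $M\ge M_0(\vartheta,\tau_0)$ and $s\ge3$, the following hold among instances with $m=sM$ and $\tau\ge\tau_0$.*

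*(a) If $\epsilon\le(1-\vartheta)\frac{\gamma\log\log M}{2\log M}$, every iterate of Algorithm 1 is separating.*

*(b) On some instance with $\epsilon=(1+\vartheta)\frac{\gamma\log\log M}{2\log M}$, Algorithm 1 stops with at least $s$ non-vertex rows tied with the vertex rows.*

**Proof.** In case (a), $\Lambda\le(1-\vartheta+o(1))\log\log M$. Also $\log(1/\delta)\ge\log(\tau_0/\eta-1)\ge(1-o(1))\log\log M$. So Theorem 4 applies.

In case (b), fix $\xi\le1/4$ with $c=(1-2\xi)(1+\vartheta)-1>0$. The right side of (4) is $\xi(1+\vartheta)(\log M)^c\log\log M$. So Theorem 5 applies with $q=\lfloor(\log M)^c\rfloor$. □

The theorems also quantify the failure at a fixed noise level $\eta\le\tau_0/4$. Taking $\xi=1/\log M$ in Theorem 5, we see that the worst-case number of unit entries in an iterate lies between

$$sM^{\eta-o(1)}\qquad\text{and}\qquad sM^{\eta/(1-2\eta/\tau_0)^2+o(1)}.$$

The mechanism is as follows. The convex start may spread a small mass over many non-vertex rows. These rows pull the pivot down to roughly $M^{-\eta}$. A moderately small spurious row then lies above the pivot, and Lemma 3 sends it to one.

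We prove Theorem 4 at the end of this section and Theorem 5 in the next. Three lemmas are needed, and all assume $\eta\le\tau/4$. For feasible $X$ and $k\in\mathcal S$, write

$$u_k=1-x_{kk},\qquad b_k=\sum_i(1-z_{ki})x_{ik},\qquad \mu_k=\sum_{j\notin\mathcal S}x_{jk}\le u_k.$$

The diagonal estimate in the first lemma follows the argument used in [6, 8].

**Lemma 7.** *Every feasible $X$ has $u_k\le\delta$ and $b_k\le\tau\delta$ for all $k\in\mathcal S$. If $v\in\mathcal V$, then replacing $v_j$ by $\min\{v_j,\delta\}$ for all $j\notin\mathcal S$ gives another point of $\mathcal V$.*

**Proof.** The vector $Yx_k=Y_{\mathcal S}Zx_k$ is a convex combination of the vertices in which $y_k$ has coefficient $1-b_k$. Therefore

$$\gamma b_k\le\|y_k-Yx_k\|\le2\epsilon+\|N(e_k-x_k)\|\le2\epsilon(1+u_k).$$

Since $1-z_{ki}\ge\tau$ for $i\ne k$, we get $\tau u_k\le b_k\le\eta(1+u_k)$. This yields both bounds.

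Now let $X$ witness $v\in\mathcal V$. If a column $x_l$ has mass $\mu>\delta$ outside $\mathcal S$, replace it by $(\delta/\mu)x_l+(1-\delta/\mu)\bar z_l$. The new column is feasible. Its non-vertex entries have not increased, and they sum to $\delta$. Its entry in any row $k\in\mathcal S$ is thus at most $1-\delta\le v_k$. The resulting matrix witnesses the truncated vector. □

The second lemma shows that the pivot never falls below its initial value.

**Lemma 8.** *Every iterate satisfies $G(v^t)\ge G(v^0)$ and $\|v^t\|_1\le s/G(v^0)$.*

**Proof.** Let $p$ and $p'$ be the normalizations of $v^t$ and $v^{t+1}$. The support of $p'$ lies in that of $p$. On that support, (3) gives $\|v^t\|_1w_i^t=-\log p_i-h(v^t)$. Hence $\sum_iw_i^tv_i^{t+1}\le\sum_iw^t_iv^t_i=0$, and Gibbs' inequality gives

$$h(v^{t+1})\le-\sum_ip_i'\log p_i\le h(v^t).$$

Also $\|v^t\|_1\ge\|v^0\|_1$, by the choice of the start. The identity $G=\|v\|_1e^{-h}$ now gives the first claim. Since $G\le1$, it also gives $\|v^t\|_1\le e^{h(v^0)}\le s/G(v^0)$. □

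The third lemma bounds the non-vertex mass of the start. The immediate bound $s\delta$ loses a factor of about $1/\tau$. Removing that factor gives the sharp constant in Corollary 6.

**Lemma 9.** *Let $\sigma=\sum_{j\notin\mathcal S}v^0_j$ and $\bar\eta=\eta(1+\delta)^2/(1-\delta)$. Then*

$$\sigma\le s\bar\eta,\qquad \sum_{k\in\mathcal S}(1-v_k^0)\le s\bar\eta+\sigma.$$

**Proof.** Write $X=X^0$ and $v=v^0$. Below, $k$ ranges over $\mathcal S$ and $j$ over its complement. Put

$$B=\sum_kb_k\le s\eta(1+\delta),\qquad R=\sum_j\sum_kz_{kj}x_{jk}\le\sigma.$$

Since $u_k=b_k+\sum_jz_{kj}x_{jk}$, we have

$$\sum_ku_k=B+R\le B+\sigma.\tag{6}$$

This proves the second claim.

We compare $X$ with a matrix $X'$ that uses only vertex rows:

$$x_k'=\frac{\bar Zx_k+\mu_ke_k}{1+\mu_k},\qquad x'_j=\bar z_j.$$

We have $\|\tilde Yx_k-\tilde Y\bar Zx_k\|\le\sum_jx_{jk}\|\tilde y_j-\tilde Y\bar z_j\|\le2\epsilon\mu_k$. Thus $\|\tilde y_k-\tilde Y\bar Zx_k\|\le2\epsilon(1+\mu_k)$, and $X'$ is feasible.

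The diagonal entry $x'_{kk}=1-b_k/(1+\mu_k)$ is at least $1-\tau\delta$. It is the largest entry in its row, because the others are at most $\max\{\tau\delta,1-\tau\}$. Optimality of $X$ gives

$$s-B-R+\sigma\le\|v\|_1\le s-\sum_k\frac{b_k}{1+\mu_k}\le s-B+\sum_kb_k\mu_k.$$

Using $b_k\le\tau\delta$, $\mu_k\le u_k$ and (6), we obtain

$$\sigma-R\le\tau\delta(B+\sigma).\tag{7}$$

Next we claim that, for each $j$,

$$v_j\le\sum_k(1-z_{kj})x_{jk}+\frac1\tau\sum_kz_{kj}(v_j-x_{jk}).\tag{8}$$

Since $0\le x_{jk}\le v_j$, the right side is at least $v_j\sum_k\min\{1-z_{kj},\,z_{kj}/\tau\}$. If the minimum equals $1-z_{kj}$ for two values of $k$, those two terms sum to at least one. Otherwise it equals $z_{kj}/\tau$ for all $k$ except possibly one index $k_0$. Those terms sum to $(1-z_{k_0j})/\tau\ge1$. This proves (8).

Summing (8) over $j$ and applying (7) gives

$$\sigma\le B+\frac{\sigma-R}\tau\le B+\delta(B+\sigma).$$

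Therefore $\sigma\le B(1+\delta)/(1-\delta)\le s\bar\eta$. □

**Proof of Theorem 4.** Lemma 7 gives $v_k\ge1-\delta$ for every $v\in\mathcal V$ and $k\in\mathcal S$. It also shows that, if all non-vertex weights are positive, every minimizer has $v_j\le\delta$ for $j\notin\mathcal S$. Unit weights give (a).

To bound the initial pivot, apply $x\log(1/x)\le1-x$ on $\mathcal S$ and Jensen's inequality on its complement. By Lemma 9,

$$\sum_iv_i^0\log\frac1{v_i^0}\le s\bar\eta+\sigma\log\frac{em}\sigma\le s\bar\eta\log\frac{e^2M}\eta.$$

The last step uses $\eta\le\bar\eta\le2/3$ and the fact that $x\log(em/x)$ increases on $(0,m]$. Divide by $\|v^0\|_1\ge s(1-\delta)$. Since $(1+\delta)/(1-\delta)=(1-2\eta/\tau)^{-1}$, this gives $G(v^0)\ge e^{-\Lambda}$. Lemma 8 now gives (b).

Under the hypothesis of (c), Lemma 8 gives $G(v^t)>\delta$ for all $t$. If the non-vertex entries of $v^t$ are at most $\delta$, their weights are positive, so the same bound holds for $v^{t+1}$. Induction proves (c).

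Finally, (2) implies $\eta\le\tau/6$ and $\eta\le1/(6\log(eM))$. Hence

$$\Lambda\le\tfrac94\big(\eta\log(eM)+\eta\log(e/\eta)\big)\le\tfrac38(2+\log6)<\log5\le\log(1/\delta).\qquad\square$$

## 4. EXAMPLES ATTAINING THE THRESHOLD

We first show that the non-vertex entries of the convex start can be prescribed, with total mass close to the bound of Lemma 9. Two familiar ideas enter. Edge midpoints displaced outward are a standard test for separable NMF [9]. The simplex comes from Fiedler's correspondence between simplices and graph Laplacians [15].

**Lemma 10.** *Let $s\ge3$ and $M\ge2$ be integers, and let $0<\xi\le1/4$ and $0<\eta\le1/10$. Let $\pi_1,\dots,\pi_{M-1}>0$ have sum $\Pi\le(1-\xi)\eta$. There is an instance with $n=m=sM$, nonnegative $Y$ and $\tilde Y$, distinct columns, and parameters (5), for which $v^0$ is unique. Its non-vertex entries consist of $s$ copies of each $\pi_i$.*

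**Proof.** *Step 1: the vertices.* Read vertex indices modulo $s$. Let $P$ be the $s\times s$ matrix with $P_{k,k\pm1}=1/2$ and zeros elsewhere. Put

$$A=I-(1-\xi)P,\qquad W=A^{-1/2},\qquad \ell=1-\frac\xi s,\qquad g_k=\frac1\ell\Big(Ae_k-\frac\xi s\mathbf 1\Big).$$

The binomial series shows that $W$ is entrywise positive. Its spectral norm is $\xi^{-1/2}$. The vector $g_k$ has sum zero and $k$-th entry one. Its other entries are negative, and those at $k\pm1$ are less than $-(1-\xi)/2$. Since $A\mathbf 1=\xi\mathbf 1$,

$$\langle Wg_k,Wd\rangle=d_k/\ell\qquad\text{whenever }\mathbf 1^{\mathsf T}d=0.\tag{9}$$

In particular, $\|Wg_k\|=\ell^{-1/2}$.

Take noiseless vertices $\tilde y_k=y_k=(We_k,0)\in\mathbb R^s\times\mathbb R^{m-s}$. Let $z$ be a probability vector with $z_k=0$. By (9) and the Cauchy–Schwarz inequality, $\|W(e_k-z)\|\ge\ell^{-1/2}$, with equality at $z=e_k-g_k$. Thus $\gamma=\ell^{-1/2}\ge1$. Set $\epsilon=\eta\gamma/2$.

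*Step 2: the other columns.* Index them by pairs $j=(l,i)$, with $1\le l\le s$ and $1\le i<M$. Write $\pi_j=\pi_i$, and write $j\sim k$ if $k\in\{l,l+1\}$. For small $\beta>0$, define $a>0$ and $\theta_j$ by

$$a^2\gamma^2+2\beta^2\sum_{i=1}^{M-1}\pi_i^2=4\epsilon^2,\qquad \theta_j=\frac{2\beta^2\pi_j}{a\gamma^2}.$$

As $\beta\to0$, we have $a\to\eta$ and $\theta_j\to0$. The observed column is

$$\tilde y_j=(W\zeta_j,\ \beta e_j),\qquad \zeta_j=\frac{1+\theta_j}2(e_l+e_{l+1})-\theta_je_{l+2}.$$

The clean column is $y_j=(Wz_j,0)$. We choose the $z_j$ to be distinct points, with $z_j$ on the segment $[e_l,e_{l+1}]$ and near its midpoint.

If they are near enough and $\beta$ is small enough, then $\tilde Y\ge0$, $\|\tilde y_j-y_j\|\le\epsilon$, and all entries of $z_j$ are at most $3/5$. Since $\kappa\le\xi^{-1/2}$ and $\rho\ge\tau\gamma$, (5) holds. The matrix $\tilde Y$ is block triangular and invertible.

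*Step 3: a feasible matrix.* Put $x_j=\bar z_j$ for $j\notin\mathcal S$. For $k\in\mathcal S$, let $x_{jk}=\pi_j$ if $j\sim k$, and let the other non-vertex entries of $x_k$ vanish. Let the vertex part of $x_k$ be

$$e_k-ag_k-\sum_{j\sim k}\pi_j\zeta_j.$$

The entries of $x_k$ sum to one. As $\beta\to0$, its vertex part tends to

$$(1-\Pi)e_k-\eta g_k-\frac\Pi2(e_{k-1}+e_{k+1}).$$

This limit is strictly positive because $\Pi\le(1-\xi)\eta$, and its $k$-th entry exceeds $4/5$. Both properties persist for small $\beta$. The residual is

$$r_k=\tilde y_k-\tilde Yx_k=\Big(aWg_k,\ -\beta\sum_{j\sim k}\pi_je_j\Big),$$

which has norm $2\epsilon$ by the choice of $a$. So $X$ is feasible, with $\nu_k(X)=x_{kk}$ and $\nu_j(X)=\pi_j$.

*Step 4: optimality and uniqueness.* For $k\in\mathcal S$ and any column index $i$, let

$$f_{ki}=1-\frac{\langle r_k,\tilde y_k-\tilde y_i\rangle}{a\gamma^2}.$$

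By (9), $f_{kk}=1$, and $f_{ki}=0$ for the other vertices $i$. For a non-vertex $j\sim k$, we get $f_{kj}=(1+\theta_j)/2-\theta_j/2=1/2$. For a non-vertex $j\not\sim k$, we get $f_{kj}=(\zeta_j)_k\le0$. Thus $\sum_k\max\{f_{ki},0\}=1$ for every $i$.

For any feasible $X'$ with residuals $r'_k$, it follows that

$$\sum_i\nu_i(X')\ge\sum_{k\in\mathcal S}\sum_if_{ki}x'_{ik}=\sum_{k\in\mathcal S}\Big(1-\frac{\langle r_k,r_k'\rangle}{a\gamma^2}\Big)\ge s\Big(1-\frac{4\epsilon^2}{a\gamma^2}\Big).$$

Both inequalities are equalities for $X$, so $X$ is optimal.

Any optimal $X'$ must have $r'_k=r_k$ for all $k\in\mathcal S$, by the equality case of the Cauchy–Schwarz inequality. Since $\tilde Y$ is invertible, $x'_k=x_k$. Every row maximum of $X$ occurs in a vertex column, so $\nu(X')\ge\nu(X)$. The two vectors have the same sum and are therefore equal. □

**Proof of Theorem 5.** Condition (4) gives $q<M/40$, so $M-1-q\ge M/2$. Apply Lemma 10 with the following entries:

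- $q$ *heavy* entries, each equal to $\xi\eta/q$;
- $M-1-q$ equal *light* entries, with sum $(1-2\xi)\eta$.

The start is separating by Theorem 4(a). Each light entry is at most $2\eta/M\le1/M$, and $\|v^0\|_1\le s$. Counting only the light entries, we obtain

$$\log\frac1{G(v^0)}=\frac1{\|v^0\|_1}\sum_iv_i^0\log\frac1{v_i^0}\ge(1-2\xi)\eta\log M.$$

By (4), the heavy entries exceed $G(v^0)$, and so do the vertex entries. Since $G(v^0)$ is a mean of all the entries, the light entries lie strictly below it.

Let $\mathcal J$ index the $qs$ heavy entries of $v^0$. The weights are negative on $\mathcal S\cup\mathcal J$ and positive elsewhere. Hence $\mathbf 1_{\mathcal S\cup\mathcal J}$ is the unique minimizer of the weighted sum over $[0,1]^m$. It belongs to $\mathcal V$, so it equals $v^1$. At $v^1$ the pivot is one and all finite weights vanish, so the algorithm stops. □

This fixed point is degenerate, so one might hope that a random perturbation would repair it. We show that it typically turns the tie into a strictly wrong ranking.

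**Proposition 11.** *In the example of Theorem 5, suppose also that $q\ge16\log(e^2q/\eta)$. At $v^1$, replace the zero weights by nonzero numbers with independent uniform signs, take one step, and resume Algorithm 1. With probability at least $1-2^{-s}-e^{-qs/8}$, every later iterate has at least $s$ non-vertex entries equal to one and some vertex entry at most $1-\eta$.*

For large $M$, the extra condition holds for the value of $q$ used in Corollary 6.

**Proof.** Let $\mathcal A$ be the set of negative weights. By Hoeffding's inequality, with the stated probability we have $\mathcal S\not\subseteq\mathcal A$ and $|\mathcal A\cap\mathcal J|\ge qs/4\ge s$.

Consider any step whose weights are negative on $\mathcal A$, positive elsewhere, and infinite outside $\mathcal S\cup\mathcal J$. Let $X$ be a minimizer and $v=\nu(X)$. Then $v=1$ on $\mathcal A$.

Form $X'$ by replacing each non-vertex column with $\bar z_j$, and each vertex column that has $x_{kk}>1-\eta$ with $(e_k-\eta g_k,0)$. This matrix is feasible, since $\|\eta Wg_k\|=2\epsilon$. Its new off-diagonal entries vanish outside the vertex rows and are at most $3/5<1-\delta$ in those rows. Hence $\nu(X')\le v$. By Lemma 3 and optimality, $v$ agrees with $\nu(X')$ outside $\mathcal A$.

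The non-vertex rows of $X'$ are supported on the vertex columns. Lemma 7 therefore gives

$$v_i\le1-\eta\quad\text{for }i\notin\mathcal A,\qquad \sum_{j\in\mathcal J\setminus\mathcal A}v_j\le s\delta.$$

Now argue with Jensen's inequality as in the proof of Theorem 4. Since $\|v\|_1\ge qs/4$ and $\eta\le\delta\le4\eta$,

$$\log\frac1{G(v)}\le\frac{s\delta+s\delta\log(eq/\delta)}{qs/4}\le\frac{16\eta}q\log\frac{e^2q}\eta\le\eta.$$

Thus $G(v)>1-\eta$. Also $G(v)<1$, because $\mathcal S\setminus\mathcal A$ is nonempty. The next weights have the same sign pattern, and induction completes the proof. □

Our examples are high-dimensional. At small noise and with a unique start, a growing dimension is necessary.

**Proposition 12.** *In the setting of Theorem 4, suppose that $\delta\le\tau$ and that $v^0$ is an extreme point of $\mathcal V$, as it is when unique. Then (b) and (c) hold with $M$ replaced by $\min\{M,n+1\}$ in $\Lambda$.*

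**Proof.** Since $1-\tau\le1-\delta$, replacing the non-vertex columns of $X^0$ by the $\bar z_j$ increases no row norm. By optimality, it leaves $v^0$ unchanged.

Suppose that more than $s(n+1)$ non-vertex rows are nonzero. Then some nonzero vector $c$ supported on them satisfies $\sum_jc_jx_{jk}(\tilde y_j,1)=0$ for all $k\in\mathcal S$. For small $\lambda>0$, multiplying each such row by $1\pm\lambda c_j$ preserves feasibility. This writes $v^0$ as the midpoint of two distinct points of $\mathcal V$, a contradiction. We may therefore use $s(n+1)$ in place of $m$ when applying Jensen's inequality in the proof of Theorem 4. □

## 5. ITERATIVE ALGORITHMS FOR RÉNYI ENTROPIES

Huang and Tran [10] also proposed the sparsity measures

$$h_\alpha(v)=\frac1{1-\alpha}\log\sum_ip_i^\alpha,\qquad \alpha>0,\ \alpha\ne1.$$

Small orders approximate the logarithm of the number of nonzero rows more closely. Nevertheless, they make the iteration much less robust. The Shannon entropy is the boundary between the two behaviors below.

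**Theorem 13.** *Run Algorithm 1 with $h_\alpha$ in place of $h$. In (a) and (b), suppose that Assumption 1 holds with $\eta\le\tau/4$.*

*(a) If $\alpha>1$ and $\delta^{\alpha-1}<(1-\delta)^\alpha$, every iterate is separating. For $\alpha\ge2$, the single condition $\epsilon\le\rho\gamma/(16\kappa)$ suffices.*

*(b) If $\alpha<1$ and $\eta\le\frac{1-\alpha}{11}(\tau/M)^{1-\alpha}$, every iterate is separating.*

*(c) Let $\alpha<1$ and $s\ge3$. If $M$ and $q$ are positive integers with $2(4q/M)^{1-\alpha}<\eta\le1/10$, the conclusion of Theorem 5 holds with $\xi=1/4$.*

For fixed $\alpha<1$, the threshold in the setting of Corollary 6 is thus $\Theta(\gamma M^{\alpha-1})$. At fixed $\eta\le1/10$, part (c) allows a constant fraction of all columns to be tied with the vertices.

**Proof.** The pivot is now the weighted power mean

$$G_\alpha(v)=\Big(\frac{\sum_iv_i^\alpha}{\|v\|_1}\Big)^{1/(\alpha-1)}.$$

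In place of (3) we have

$$h_\alpha(v)=\log\frac{\|v\|_1}{G_\alpha(v)},\qquad \frac{\partial h_\alpha}{\partial v_i}=\frac{\alpha}{(1-\alpha)\|v\|_1}\left[\Big(\frac{v_i}{G_\alpha(v)}\Big)^{\alpha-1}-1\right].$$

Again the weights are positive below the pivot and negative above it.

The function $\Phi(p)=\sum_ip_i^\alpha/(1-\alpha)$ is concave, and $h_\alpha$ is an increasing function of it. For consecutive normalized iterates $p$ and $p'$, the inequality $\sum_iw_i^tv_i^{t+1}\le0$ is equivalent to $\langle\nabla\Phi(p),p'-p\rangle\le0$, taken on the support of $p$. So $h_\alpha$ does not increase, and Lemma 8 holds for $G_\alpha$. Write $G=G_\alpha(v^0)$. As in Theorem 4, parts (a) and (b) follow once $G>\delta$.

For (a), $\|v^0\|_1\le s$ and Lemma 7 give $G^{\alpha-1}\ge(1-\delta)^\alpha>\delta^{\alpha-1}$. The condition $\epsilon\le\rho\gamma/(16\kappa)$ implies $\eta\le\tau/4$. For $\alpha\ge2$ it then gives $(\delta/(1-\delta))^{\alpha-1}\le1/2<1-\delta$, as required.

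For (b), Lemma 9 gives $\sigma\le8s\eta/3$, and Lemma 7 gives $\|v^0\|_1\ge2s/3$. By concavity of $x^\alpha$,

$$G^{\alpha-1}\le(1-\delta)^{\alpha-1}+\frac{\sigma^\alpha m^{1-\alpha}}{\|v^0\|_1}\le(1-\delta)^{\alpha-1}+4\eta^\alpha M^{1-\alpha}.$$

Since $\delta/(1-\delta)\le1/2$ and $\delta\le4\eta/(3\tau)$,

$$\Big(\frac\delta G\Big)^{1-\alpha}\le2^{\alpha-1}+\frac{16}3\eta\Big(\frac M\tau\Big)^{1-\alpha}\le1-\frac{1-\alpha}2+\frac{16}{33}(1-\alpha)<1.$$

For (c), the hypothesis gives $q<M/80$. Use the heavy and light entries from the proof of Theorem 5, with $\xi=1/4$. The light entries alone give

$$G^{\alpha-1}\ge(\eta/2)^\alpha(M/2)^{1-\alpha}>(4q/\eta)^{1-\alpha}.$$

Hence $G$ is smaller than the heavy value $\eta/(4q)$. The rest of that proof applies unchanged. □

## 6. CONCLUSION

We determined the worst-case noise threshold of the reweighting iteration for REM, with the convex start and exact subproblems. For $s\ge3$ and mixing coefficients bounded away from one, it is $(\frac12+o(1))\gamma\log\log M/\log M$ as the integer $M=m/s$ grows. The iteration avoids the factor $s+1$ in the published guarantee for the model, but no guarantee for it can be independent of the number of data points. A Rényi entropy of order greater than one removes this dependence.

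The lower bounds use adversarial noise, and in the Shannon case they need very large $M$. They do not conflict with the experiments in [1], where $M=5$. The thresholds for random noise, for other starting points, and for inexact subproblem solvers are not addressed here.
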